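\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf A}\newcommand{\G}{\mathbf G}\newcommand{\I}{\mathbf I}
\newcommand{\Hb}{\mathbf H}\newcommand{\Rb}{\mathbf R}\newcommand{\Pb}{\mathbf P}
\newcommand{\Ob}{\mathbf O}\newcommand{\Sb}{\mathbf S}
\newcommand{\x}{\mathbf x}\newcommand{\xb}{\bar{\mathbf x}}\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}\newcommand{\bb}{\mathbf b}\newcommand{\rr}{\mathbf r}
\newcommand{\uu}{\mathbf u}\newcommand{\vv}{\mathbf v}\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}\newcommand{\q}{\mathbf q}\newcommand{\dd}{\mathbf d}
\newcommand{\ee}{\mathbf e}\newcommand{\hh}{\mathbf h}\newcommand{\one}{\mathbf 1}
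\newcommand{\ab}{\bar{\mathbf a}}\newcommand{\al}{\bm\alpha}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\Absorb}{Absorb}

\title{The Matrix-Vector Complexity of Approximate Crossover\\ on Large Gaussian LPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order LP solvers access the constraint matrix through matrix-vector products. We ask how many such products crossover needs. We consider LPs whose optimal face is defined by an $m\times n$ Gaussian matrix with a planted positive solution, in the limit $n\to\infty$ with $m/n\to\delta\in(0,1)$ and a fixed tolerance $\eps$. An optimal solution with relative residual $\eps$ can be found with $O(\ln(1/\eps))$ products. We prove that turning an exact optimal solution into a basic solution with relative residual $\eps$ takes
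\[
\exp\Big((1+o(1))\sqrt{2\ln(1/\eps)}\Big)\qquad(\eps\to0)
\]
products. The lower bound holds for all adaptive randomized algorithms, so on these LPs no matrix-free crossover converges linearly at a dimension-free rate. The upper bound is attained by a new crossover algorithm, whose cost grows more slowly than every power of $1/\eps$ although square Gaussian matrices are ill-conditioned.
\end{abstract}

\section{Introduction}\label{sec:intro}
First-order methods for linear programming (LP), such as PDHG and the solver PDLP built on it \citep{pdlp}, scale to large instances because their main operation is a matrix-vector product. Many applications, however, need a vertex solution. The step that produces one, called crossover, is normally carried out with pivots and factorizations \citep{megiddo}, which are the operations that first-order methods were meant to avoid.

\citet{liulu} replaced the pivots by moves along the spiral rays of PDHG. Each move is an ordinary least squares (OLS) problem, and each OLS problem can be solved iteratively. They closed their paper with the prospect of an entirely matrix-free crossover. This raises a basic question: \emph{how many matrix-vector products does a vertex cost?}

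There are two plausible answers. First-order methods converge linearly on LP, so one may hope for $O(\ln(1/\eps))$ products when the matrix is well-conditioned. On the other hand, a vertex solves a square system, and a square submatrix of a well-conditioned wide random matrix is typically ill-conditioned. This suggests a power of $1/\eps$. Lower bounds for linear systems do not decide between the two, because crossover may choose its system adaptively from exponentially many. We show that both answers are wrong for Gaussian LPs.

\paragraph{The model.}
Given a dual optimal solution of a standard-form LP, let $\A\in\R^{m\times n}$ consist of the columns with zero reduced cost. By complementary slackness, the optimal face is $\{\x\ge\mathbf0:\A\x=\bb\}$. Fix $\delta\in(0,1)$ and a random variable $\bar X$ with values in an interval $[a_0,a_1]\subset(0,\infty)$. We take
\begin{equation}\label{eq:model}
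m=\lfloor\delta n\rfloor,\qquad \A_{i,j}\sim N(0,1),\qquad \xb_j\sim\bar X,\qquad \bb=\A\xb,
\end{equation}
with all entries of $\A$ and $\xb$ independent. The condition number of $\A$ stays bounded as $n\to\infty$.

A \emph{matrix-free crossover} receives $\bb$ and the exact optimal solution $\xb$, and it knows $\delta$ and the law of $\bar X$. It accesses $\A$ only by requesting products $\A\vv$ and $\A^\top\y$. The requests may be adaptive and randomized, and all other computation is free.

\begin{definition}[$\eps$-vertex]
A vector $\x$ is an $\eps$-vertex if $\x\ge\mathbf0$, $|\supp\x|\le m$, and $\|\A\x-\bb\|\le\eps\|\bb\|$.
\end{definition}

Almost surely, any $m$ columns of $\A$ form a dual feasible basis. An $\eps$-vertex is therefore an exact optimal vertex of the LP with right-hand side $\A\x$. Its basis need not be feasible for $\bb$ itself.

\begin{theorem}[Complexity of matrix-free crossover]\label{thm:main}
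Consider the model \eqref{eq:model}. For every $\zeta\in(0,1)$ there is $\eps_0>0$ such that the following statements hold for each fixed $\eps\in(0,\eps_0)$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] Every matrix-free crossover with at most $\exp\big((1-\zeta)\sqrt{2\ln(1/\eps)}\big)$ products returns an $\eps$-vertex with probability tending to $0$.
\item[(b)] Algorithm \ref{alg:main} uses at most $\exp\big((1+\zeta)\sqrt{2\ln(1/\eps)}\big)$ products and returns an $\eps$-vertex with probability tending to $1$.
\end{enumerate}
\end{theorem}

Our first contribution is part (a). It places no restriction on how the requests are formed. It thus covers the crossover of \citet{liulu} when its OLS problems and auxiliary LPs are solved by LSMR, conjugate gradients or PDHG, with any perturbations, restarts and warm starts. Solving the same LPs takes only $O(\ln(1/\eps))$ products (Proposition \ref{prop:solve}), so crossover is superpolynomially more expensive than optimization.

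Our second contribution is part (b). The algorithm never solves a square system. It first pushes the support slightly \emph{below} $m$. It then fills the vacant positions gradually, with columns chosen to reduce the residual.

\paragraph{Organization of the paper.}
Section \ref{sec:related} discusses earlier work. Section \ref{sec:lower} develops the lower bound, and Section \ref{sec:upper} the algorithm. All proofs are in the appendices.

\paragraph{Notations.}
Vectors and matrices are bold. The columns of $\A$ indexed by $B$ form $\A_B$, and $\one_S$ is the indicator vector of $S$. Vectors indexed by a subset are extended by zeros. The norm $\|\cdot\|$ is Euclidean or spectral, and $\Pb_V$ is the orthogonal projector onto $V$. We write $\ln_+a=\ln\max(a,1)$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\delta$ and the law of $\bar X$. The symbols $o_P$, $O_P$, the word ``bounded'' and ``w.h.p.'' (with probability tending to one) refer to $n\to\infty$ with all other parameters, including $\eps$, fixed.

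\subsection{Related Work}\label{sec:related}
\paragraph{Crossover.}
\citet{megiddo} gave a strongly polynomial crossover. \citet{beling} accelerated the construction of basic solutions by fast matrix multiplication; see also \citet{brand}. \citet{ge} use random cost perturbations. The method of \citet{liulu} finds an exact vertex of any solvable LP with full row rank using at most $n$ OLS solves. \citet{rothberg} notes that crossover has nearly the same limits on parallelism as the simplex method. We know of no earlier lower bound for matrix-free crossover on random LPs, nor of an upper bound that is dimension-free and subpolynomial in $1/\eps$.

\paragraph{Matrix-vector lower bounds.}
\citet{braverman}, \citet{dem} and \citet{shamir} prove lower bounds for a prescribed linear system, and \citet{dk} treat packing and covering LPs. In our setting the optimization problem is easy, and the difficulty comes from the constraint on the support.

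\paragraph{Techniques.}
We use Gaussian conditioning and the state evolution of approximate message passing (AMP) \citep{dmm,bm,bolthausen}. Our scalar model is in the spirit of the stochastic control descriptions of message passing in \citet{ems} and \citet{mz}. We analyze it by the method of mixtures \citep{robbins}. Entering columns by correlation with the residual is the idea of stagewise orthogonal matching pursuit \citep{stomp}. The accuracy $\exp(-\Theta(\ln^2T))$ recalls the differencing method of \citet{kk}.

\section{A Lower Bound for Matrix-Free Crossover}\label{sec:lower}
\subsection{Preliminaries}
We use throughout that, w.h.p.,
\begin{equation}\label{eq:sv}
c\sqrt n\le\sigma_{\min}(\A)\le\|\A\|\le2\sqrt n,\qquad cn\le\|\bb\|\le Cn .
\end{equation}
For comparison with Theorem \ref{thm:main}, we record the cost of finding a point of the optimal face. The argument follows the iterative construction of Kashin representations by \citet{lv}.

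\begin{prop}\label{prop:solve}
In the model \eqref{eq:model}, $O(\ln(1/\eps))$ products suffice w.h.p.\ to find $\x\ge\mathbf0$ with $\|\A\x-\bb\|\le\eps\|\bb\|$, for $\eps\le1/2$, without knowing $\xb$.
\end{prop}
See Appendix \ref{app:solve} for the proof.

\subsection{The Behavior of One Coordinate}
Each product reveals at most one new direction in $\ker\A$. A fraction $1-\delta$ of its squared length is chosen by the algorithm, and the rest is fresh noise. The next proposition describes this from the viewpoint of a random coordinate.

\begin{prop}[Scalar model]\label{prop:scalar}
There are constants $c_0,C_0>0$ with the following property. Fix $T\ge2$ and $\eps\le c_0$. Suppose that a matrix-free crossover with $T-2$ products returns $\x$ with $|\supp\x|\le m$ and $\|\A\x-\bb\|\le\eps\|\bb\|$, with probability not tending to zero. Then there are $\al\in\R^T$ with $\|\al\|\ge c_0$ and square-integrable random variables $X,Y_0,Q_1,G_1,\dots,Q_T,G_T$ such that:
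\begin{enumerate}
\item[(i)] $G_t$ is standard normal and independent of $(Y_0,Q_1,\dots,Q_t,G_1,\dots,G_{t-1})$;
\item[(ii)] $\E Q_sG_t=0$ for all $s,t$, and $\E(\sum_ta_tQ_t)^2\le\sum_ta_t^2$ for all real $a_t$;
\item[(iii)] $\Prob(X\ne0)\le\delta$ and $\E(X-Y)^2\le C_0^2\eps^2$, where
\[
Y=Y_0+\sum_{t=1}^T\alpha_t\big(\sqrt\delta\,G_t+\sqrt{1-\delta}\,Q_t\big).
\]
\end{enumerate}
The same holds if products with $\A^\dagger$ and $(\A^\top)^\dagger$ are also allowed at unit cost.
\end{prop}
See Appendix \ref{app:scalar} for the proof.

\subsection{How the Support Is Spent across Scales}
Define
\[
\mu(r)=\delta-\Prob(|X|>r).
\]
This is the part of the support budget left over by the coordinates larger than $r$. We show that some of the budget has to be spent at all scales.

\begin{prop}[Scale inequality]\label{prop:scale}
In Proposition \ref{prop:scalar}, let $T$ be sufficiently large, and put $\ell=\ln T$, $h=C_0T^2\eps$ and
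\[
F(r)=\frac{\delta(1-\delta)}{12T}+\int_h^r\mu(s)\,\frac{ds}s .
\]
If $4\ell h\le r\le\min(he^{\ell^2},c_0)$ and $0<p\le\ell$, then
\begin{equation}\label{eq:scale}
F(r)\le\mu(r)\ln\frac{6\ell^4}{p}+\frac{3p}{\ell}.
\end{equation}
\end{prop}
See Appendix \ref{app:scale} for the proof.

Since $\mu=dF/d\ln r$, the choice $p=F(r)$ says that $\ln F$ grows at rate at least about $1/\ln(1/F)$ in $\ln r$. The function $F$ starts at order at least $1/T$ and cannot grow much beyond $1$. This leaves room for a range of about $\frac12\ln^2T$ in $\ln r$.

\begin{theorem}[Lower bound]\label{thm:lower}
Under the hypotheses of Proposition \ref{prop:scalar}, and for sufficiently large $T$,
\[
\ln(1/\eps)\le\tfrac12\ln^2T+C\ln T\,\ln\ln T .
\]
\end{theorem}
See Appendix \ref{app:lower} for the proof. Theorem \ref{thm:main}(a) follows at once. The bound does not use $\x\ge\mathbf0$. It also permits exact OLS solves with the full matrix, as in ADMM with a cached factorization.

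\section{A Crossover That Attains the Bound}\label{sec:upper}
Suppose that $(1-\theta)m$ variables are far from zero compared with the residual. Adjusting them cancels all but $\theta m$ dimensions of any new column. Among order $m$ unused columns, about $\theta m$ have inner product near $\sqrt{2\ln(1/\theta)}$ with the unit residual direction. Entering one of these reduces the logarithm of the residual by about $\ln(1/\theta)/(\theta m)$. Filling the vacant positions until only a fraction $\theta_*$ remains therefore gains
\[
\int_{\theta_*}^1\frac{\ln(1/\theta)}{\theta}\,d\theta=\tfrac12\ln^2(1/\theta_*),
\]
while each OLS problem costs about $1/\theta_*$ products. We now turn this calculation into an algorithm that maintains nonnegativity.

\subsection{Crossover Framework}
Set
\[
L=\ln(1/\eps),\quad M=L^{1/3},\quad\gamma=M^{-1/10},\quad\xi=M^{-1/2},\quad\chi=e^{-3M},\quad
J=\big\lceil(1+\zeta/2)\sqrt{2L}/\xi\big\rceil .
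\]
All statements in this section assume that $M$ is sufficiently large. There are $J$ epochs. At the start of epoch $j$, a fraction $\theta_j$ of the $m$ positions is vacant, and a fraction $1-\vartheta_j$ is used for adjustments, where
\[
\theta_j=(1-\xi)^je^{-M},\qquad\vartheta_0=M^{2/5}\theta_0,\qquad\vartheta_j=(1+3\xi)\theta_j\quad(j\ge1).
\]
Epoch $j$ has $N_j$ steps, each of which enters $k_j$ columns:
\begin{equation}\label{eq:N}
N_j=\Big\lfloor2(1-\gamma)\frac{\xi\theta_j}{\gamma\vartheta_j}\ln\frac1{\theta_j}\Big\rfloor,\qquad
k_j=\Big\lceil\frac{\xi\theta_jm}{N_j}\Big\rceil .
\end{equation}
We have $J=O(M^2)$, $\ln(1/\theta_j)=O(M^{3/2})$ and $M^{1/5}\le N_j=O(M^{11/10})$. In particular, there are at most $M^4$ steps.

Split the column indices into a reserve $P$ of size $\lfloor\beta n\rfloor$ and its complement $R$. The small constant $\beta>0$ is fixed in Appendix \ref{app:push}. Write $\rho(\x)=\|\bb-\A\x\|/m$.

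\begin{algorithm}[!ht]
\caption{Matrix-Free Crossover}\label{alg:main}
\KwIn{The optimal solution $\xb$, the vector $\bb$, and the parameters $\eps,\zeta$.}
\KwOut{A vector $\x$, which is an $\eps$-vertex w.h.p.}
\tcc{Primal push}
Compute $\x\ge\mathbf0$ supported in $R$ by the iteration \eqref{eq:amp}\;
\tcc{Random rounding}
$B\leftarrow$ the indices of the $\lfloor(1-\vartheta_0)m\rfloor$ largest entries of $\x$\;
$Z\leftarrow$ the indices of the $\lfloor2(\theta_0-\chi)m\rfloor$ smallest positive entries of $\x$\;
$\vv_i\leftarrow\pm\x_i$ for $i\in Z$, with independent fair signs, and $\vv_i\leftarrow0$ otherwise\;
$\x\leftarrow\x+\vv-\|\vv\|\Absorb(B,\vartheta_0,\A\vv/\|\vv\|)$, \ $U\leftarrow P$\;
\tcc{Greedy entering}
\For{$j=0,\dots,J-1$}{
 \lIf{$j\ge1$}{$B\leftarrow$ the indices of the $\lfloor(1-\vartheta_j)m\rfloor$ largest entries of $\x$}
 \For{$N_j$ steps}{
  $\rr\leftarrow\bb-\A\x$; stop if $\rr=\mathbf0$; $\dd\leftarrow\rr/\|\rr\|$\;
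  $\ab\leftarrow\A_U\xb_U/\|\xb_U\|^2$; write $\tilde\A=\A_U-\ab\xb_U^\top$\;
  $U'\leftarrow$ the first $\lfloor|P|/(2M^4)\rfloor$ indices of $U$\;
  $S\leftarrow$ the $k_j$ indices in $U'$ with the largest entries of $\tilde\A^\top\dd$\;
  $\w\leftarrow\tilde\A\one_S$, \ $k'\leftarrow k_j-(\xb^\top\one_S)^2/\|\xb_U\|^2$\;
  $\uu\leftarrow\Absorb\big(B,\vartheta_j,(\I-\dd\dd^\top)\w/\sqrt{k'}\big)$\;
  $\x\leftarrow\x+\dfrac{\gamma\|\rr\|}{\dd^\top\w}\big(\one_S-\sqrt{k'}\,\uu\big)$, \ $U\leftarrow U\setminus U'$\;
 }
}
\end{algorithm}

\paragraph{The OLS subproblem.}
The routine $\Absorb(B,\vartheta,\w)$ applies Chebyshev iteration to
\[
\min_{\uu}\ \|\A_B\uu-\w\|^2+\gamma\vartheta^2m\|\uu\|^2
\]
for enough steps to reach relative error $\vartheta^3$ in $\uu$. By \eqref{eq:sv}, this takes $O(\gamma^{-1/2}\vartheta^{-1}\ln(1/\vartheta))$ products. It then clips every entry to magnitude at most $K(\vartheta)/\sqrt{\vartheta m}$, where $K(\vartheta)=6\sqrt{\ln(1/\vartheta)}$.

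\begin{prop}\label{prop:absorb}
Let $\vartheta\le\gamma$. Let $B$, of size $\lfloor(1-\vartheta)m\rfloor$, be chosen after a bounded number of products. Let $\dd$ be a unit vector, let $\g\sim N(\mathbf0,\I_m)$ be independent of $(\A_B,\dd)$, and suppose $\|\w-\g\|=o_P(\sqrt m)$. Then $\uu=\Absorb(B,\vartheta,\w)$ satisfies $\w-\A_B\uu=\ee+\ee'$, where $\dd^\top\ee=O_P(1)$ and, w.h.p.,
\[
\|\ee\|^2\le(1+3\gamma)\vartheta m,\qquad\|\ee'\|\le\vartheta\sqrt m .
\]
\end{prop}
See Appendix \ref{app:absorb} for the proof.

\paragraph{Primal push.}
With $\bar\A=\A_R/\sqrt m$, $\z^{(-1)}=\mathbf0$ and $\x^{(0)}=\kappa_0\xb_R$, we iterate
\begin{equation}\label{eq:amp}
\begin{aligned}
\z^{(t)}&=\bb/\sqrt m-\bar\A\x^{(t)}+\tfrac1m|\supp\x^{(t)}|\,\z^{(t-1)},\\
\hh^{(t+1)}&=\bar\A^\top\z^{(t)}+\x^{(t)}-\xb_R,\qquad
\x^{(t+1)}=\big(\hh^{(t+1)}+\kappa_1\xb_R\big)_+ .
\end{aligned}
\end{equation}

\begin{prop}\label{prop:push}
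There are deterministic $\kappa_0,\kappa_1$ such that $O(M/\chi)$ iterations of \eqref{eq:amp} give $\x\ge\mathbf0$ with $|\supp\x|=(1-\chi)m+o_P(m)$ and, w.h.p., $\rho(\x)\le C\chi$. Moreover, for each fixed $s\in(0,1]$, w.h.p.
\begin{equation}\label{eq:density}
csm\le|\{i:0<\x_i\le s\}|\le Csm .
\end{equation}
\end{prop}
See Appendix \ref{app:push} for the proof.

\paragraph{Random rounding.}
Each entry in $Z$ is either doubled or set to zero, which creates the vacancies. The random signs make the resulting error nearly Gaussian, so the OLS subproblem removes most of it.

\begin{prop}\label{prop:round}
After the rounding, $|\supp\x|=(1-\theta_0)m+o_P(m)$. W.h.p., $\x\ge\mathbf0$, all entries in $B$ are at least $c\vartheta_0$, and $\rho(\x)\le CM^{-3/5}\vartheta_0^2$.
\end{prop}
See Appendix \ref{app:round} for the proof.

\paragraph{Greedy entering.}
Each step examines a fresh group $U'$ of reserve columns. Subtracting $\ab\xb_U^\top$ removes their dependence on $\bb$.

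\begin{prop}\label{prop:step}
Consider a step of epoch $j$ that starts with $\rho(\x)=\rho>0$. W.h.p.:
\begin{enumerate}
\item[(i)] it ends with $\rho(\x)\le(1-\gamma/2+C\gamma^2)\rho$;
\item[(ii)] each entering variable receives a value of at least $\rho/\vartheta_j$;
\item[(iii)] each variable in $B$ changes by at most $\sqrt\gamma\,K(\vartheta_j)\rho/\vartheta_j$.
\end{enumerate}
\end{prop}
See Appendix \ref{app:step} for the proof.

\paragraph{Complexity results.}
The residual falls much faster than $\theta_j$. Two epochs after a variable enters, it is large enough to tolerate all later adjustments.

\begin{theorem}[Upper bound]\label{thm:upper}
In the model \eqref{eq:model}, fix $\zeta\in(0,1)$ and a sufficiently small $\eps$. Algorithm \ref{alg:main} uses at most $e^{O(M)}/\theta_J\le\exp((1+\zeta)\sqrt{2L})$ products and returns an $\eps$-vertex w.h.p.
\end{theorem}
See Appendix \ref{app:upper} for the proof. This is Theorem \ref{thm:main}(b).

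\section{Conclusions and Discussions}
On large Gaussian LPs, the smallest residual at which $T$ products can deliver a basic solution is $\exp(-(\frac12+o(1))\ln^2T)$. The constant $\frac12$ depends neither on the aspect ratio nor on the law of the planted solution. No tuning of perturbations or warm starts can give matrix-free crossover a dimension-free linear rate. Yet choosing the basis while solving for it avoids a polynomial dependence on $1/\eps$.

The results are asymptotic. We let $n\to\infty$ before $\eps\to0$ and do not bound how large $n$ must be. The algorithm relies on Gaussian data, and its parameters were chosen for the proof; we have not tested it numerically. It would be useful to obtain bounds that are uniform in $n$, and to learn whether pushing below $m$ and then entering columns greedily helps on sparse LPs.

\appendix

\section{Proof of Proposition \ref{prop:solve}}\label{app:solve}
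\begin{proof}
Kashin's theorem \citep{kashin} states that, w.h.p., $\|\vv\|_1\ge c\sqrt n\|\vv\|$ for all $\vv$ in a uniformly random $\lfloor\delta n\rfloor$-dimensional subspace of $\R^n$. With \eqref{eq:sv}, this gives $\|\A^\top\y\|_1\ge cn\|\y\|$ for all $\y$. By duality, every $\rr$ equals $\A\uu^*$ for some $\uu^*$ in the box $\|\uu\|_\infty\le C\|\rr\|/n$.

Apply $k$ projected gradient steps to $\frac12\|\A\uu-\rr\|^2$ over this box, starting from $\mathbf0$. The squared residual is at most $\|\A\|^2\|\uu^*\|^2/k=O(\|\rr\|^2/k)$. Thus $O(1)$ products halve the residual.

By the same estimate, $O(1)$ steps over $[a_0,a_1]^n$ give a point with residual at most $a_0n/(2C)$. Starting there, halve the residual $O(\ln(1/\eps))$ times. The corrections sum to at most $a_0$ in each coordinate, so the result is nonnegative.
\end{proof}

\section{Proof of Proposition \ref{prop:scalar}}\label{app:scalar}
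\begin{proof}
\emph{Reduction to projections.} Let $\mathcal K=\ker\A$ and write $\A=\Sb\Ob$ with $\Sb=(\A\A^\top)^{1/2}$. The matrices $\Sb$ and $\Ob$ are independent, and $\mathcal K$ is a uniformly random subspace. Given $\mathcal K$, the matrix $\Ob$ is a uniformly random isometry from $\mathcal K^\perp$ onto $\R^m$. We reveal $\Sb$. A product with $\A$, $\A^\top$ or their pseudoinverses then needs one product with $\Ob$ or $\Ob^\top$.

Such a product can be simulated by one query to $\Pb_{\mathcal K}$, sampling the isometry as it is needed. For $\Ob\vv$, compute $\vv-\Pb_{\mathcal K}\vv$. Map its component orthogonal to the known domain to a uniform direction orthogonal to the known range. For $\Ob^\top\y$, match the new component of $\y$ with a uniform new direction in $\mathcal K^\perp$, found by projecting a Gaussian vector. We spend one query on $\bb=\A\xb$ and append the query $\x-\xb$, for a total of $T$.

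\emph{The answers.} Let $V_t$ be the span of the first $t$ queries and answers. It is invariant under $\Pb_{\mathcal K}$, whose action on it is known. We may therefore assume that the $t$-th query $\q_t$ is orthogonal to $V_{t-1}$ and has norm $\sqrt n$. By rotation invariance, given the past, $\mathcal K\cap V_{t-1}^\perp$ is a uniform subspace of dimension $n-m-t+1$ in $V_{t-1}^\perp$, which has dimension $n-2t+2$. Hence
\[
\Pb_{\mathcal K}\q_t=\omega_t\q_t+\sqrt{\omega_t(1-\omega_t)}\,\g_t ,
\]
where $\omega_t\to1-\delta$ in probability, and $\g_t$ is conditionally uniform on the sphere of radius $\sqrt n$ orthogonal to $V_{t-1}$ and $\q_t$. The vectors $\q_1,\g_1,\dots,\q_T,\g_T$ are mutually orthogonal. Since $\x-\xb\in V_T$, there is $\al$ with
\[
\Pb_{\mathcal K}(\x-\xb)=\sum_t\alpha_t\big(\sqrt{1-\omega_t}\,\g_t+\sqrt{\omega_t}\,\q_t\big).
\]
If the algorithm succeeds and \eqref{eq:sv} holds, this vector is within $\|\A\x-\bb\|/\sigma_{\min}(\A)\le C_0\eps\sqrt n$ of $\x-\xb$. Also $\|\x-\xb\|\ge a_0\sqrt{n-m}$. So $\|\al\|\ge a_0\sqrt{1-\delta}-C_0\eps\ge c_0$, for a suitable $c_0\le1$.

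\emph{The limit.} Each $\g_t$ is within distance $O_P(1)$ of a standard Gaussian vector independent of the past. Let $f,f'$ be bounded Lipschitz functions, and let $f_i$ be $f$ evaluated at the $i$-th coordinates of $\xb,\q_1,\dots,\q_t,\g_1,\dots,\g_{t-1}$. Chebyshev's inequality, conditionally on the past, gives
\[
\frac1n\sum_{i}f_i\cdot\big(f'(\g_{t,i})-\E f'(G)\big)\to0\quad\text{in probability},\qquad G\sim N(0,1).
\]
Along a subsequence of $n$, we can therefore choose successful realizations for which \eqref{eq:sv} holds, $\omega_t\to1-\delta$, and these averages vanish for a countable determining family of pairs $(f,f')$.

Divide $\x$ and $\al$ by $\max(1,\|\al\|)$, and let $\y_0=\xb/\max(1,\|\al\|)$, using the original $\al$ in each case. Pass to a further subsequence on which the reciprocal of this divisor, the rescaled $\al$, and the joint empirical law of the coordinates of $\x,\xb,\y_0,\q_t,\g_t$ all converge. This is possible because the second moments are bounded.

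The limit satisfies (i). The inequalities in (ii) and (iii) follow from Fatou's lemma and the portmanteau theorem. The squared entries of $\g_t$ are uniformly integrable, because their mean is $1=\E G_t^2$. Hence $\q_s^\top\g_t=0$ passes to the limit as well.
\end{proof}

\section{Proof of Proposition \ref{prop:scale}}\label{app:scale}
\begin{proof}
\emph{Continuous time.} By changing the signs of pairs $(Q_t,G_t)$, assume $\alpha_t\ge0$. Put $u_t=\sum_{s\le t}\alpha_s^2/\delta$ and $v=u_T\ge c_0^2$. Using independent Brownian bridges, construct a Brownian motion $W$ on $[0,v]$ with $W_{u_t}-W_{u_{t-1}}=\alpha_tG_t/\sqrt\delta$. Reveal $Y_0,Q_1,\dots,Q_t,G_1,\dots,G_{t-1}$ by time $u_{t-1}$. By (i), $W$ is a Brownian motion in the resulting filtration. By (ii), each $Q_s$ is uncorrelated with $W$.

For $u\in[u_{t-1},u_t)$, let $u^+=u_t$ and define the adapted process
\[
Z_u=Y_0+\delta W_u+\sqrt{1-\delta}\sum_{s\le t}\alpha_sQ_s .
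\]
By (ii),
\begin{equation}\label{eq:tail}
\E(Y-Z_u)^2\le\delta^2(v-u)+\delta(1-\delta)(v-u^+)=\delta(v-u)-\delta(1-\delta)(u^+-u).
\end{equation}

\emph{A random quadratic.} Let $\sigma=r/(2\ell)$, so that $2h\le\sigma\le\sqrt v$. Put $w(u)=1/(v-u+h^2)$, and define $u_*\in[0,v]$ by $w(u_*)=\sigma^{-2}$. Note that $w'=w^2$. With all time integrals over $[u_*,v]$, let
\[
\Phi(a)=-\frac{(a-Z_{u_*})^2}{2\sigma^2}+a\int w\,dW-\int wZ_u\,dW-\frac12\int w^2(a-Z_u)^2\,du .
\]
This is a quadratic polynomial with leading coefficient $-1/(2h^2)$. For deterministic $a$, the exponential supermartingale inequality gives
\begin{equation}\label{eq:super}
\E e^{\Phi(a)}\le\E e^{-(a-Z_{u_*})^2/(2\sigma^2)}.
\end{equation}

We now evaluate $\Phi$ at $Y$. We have $\E[Y\int w\,dW]=\delta\int w\,du$ and $\E\int wZ_u\,dW=0$, and
\[
\int w\,du=2\ln\frac\sigma h,\qquad\int w^2(v-u)\,du=2\ln\frac\sigma h-\frac{v-u_*}{\sigma^2}.
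\]
Together with \eqref{eq:tail}, these give
\[
\E\Phi(Y)\ge\delta\ln\frac\sigma h+\frac{\delta(1-\delta)}2\int w^2(u^+-u)\,du .
\]
Let $\lambda_t$ be the increase of $\ln w$ on $[u_{t-1},u_t]\cap[u_*,v]$. The last integral equals $\sum_t\psi(\lambda_t)$, where $\psi(\lambda)=\lambda-1+e^{-\lambda}$ is convex and increasing on $[0,\infty)$. Since $\sum_t\lambda_t=2\ln(\sigma/h)\ge1$, the integral is at least $T\psi(1/T)\ge1/(3T)$.

By \eqref{eq:tail}, $\|Y-Z_u\|_{L^2}\le w(u)^{-1/2}$. Therefore
\[
\|\Phi'(Y)\|_{L^2}\le\frac1\sigma+\frac1h+\int w^{3/2}du\le\frac4h .
\]
As $\|X-Y\|_{L^2}\le h/T^2$, we conclude that
\begin{equation}\label{eq:PhiX}
\E\Phi(X)\ge\delta\ln\frac\sigma h+\frac{\delta(1-\delta)}{6T}-\frac5{T^2}.
\end{equation}

\emph{Mixing over $a$.} Let $\Pi$ be the measure with an atom of mass $1$ at $0$ and, in addition, the density
\[
\frac{\mathbf 1\{|a|>\ell\sigma\}}{\sqrt{2\pi}\,\sigma}+\frac{p\,\mathbf 1\{|a|\le2r\}}{\ell^3(|a|+h)} .
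\]
The second term has mass at most $3p/\ell$, because $r\le he^{\ell^2}$. For every real $z$,
\[
e^{-z^2/2}+\Prob(|z+G|>\ell)\le1+2e^{-\ell^2/8},
\]
as one sees by treating $|z|\le\ell/2$ and $|z|>\ell/2$ separately. Let $\Lambda=\int e^{\Phi}\,d\Pi$. Then \eqref{eq:super} and Jensen's inequality give
\begin{equation}\label{eq:Lambda}
\E\ln\Lambda\le\ln\E\Lambda\le2e^{-\ell^2/8}+3p/\ell .
\end{equation}

For a lower bound on $\Lambda$, use $\Phi(X+a)+\Phi(X-a)=2\Phi(X)-a^2/h^2$. It implies
\[
\int_{-k}^ke^{\Phi(X+a)}\,da\ge e^{\Phi(X)}\int_{-k}^ke^{-a^2/(2h^2)}\,da .
\]
We use the atom if $X=0$, the second density with $k=h$ if $0<|X|\le r$, and the first density with $k=\ell\sigma$ if $|X|>r$. This yields
\[
\Phi(X)-\ln\Lambda\le
\begin{cases}
0,&X=0,\\
\ln_+(|X|/h)+\ln(3\ell^3/p),&0<|X|\le r,\\
\ln(\sigma/h)+4e^{-\ell^2/2},&|X|>r.
\end{cases}
\]
Take expectations, and use \eqref{eq:PhiX}, \eqref{eq:Lambda} and $\Prob(0<|X|\le r)\le\mu(r)$. For large $T$,
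\[
\frac{\delta(1-\delta)}{12T}+\mu(r)\ln\frac\sigma h-\E\Big[\ln_+\frac{|X|}h;\,|X|\le r\Big]\le\mu(r)\ln\frac{3\ell^3}p+\frac{3p}\ell .
\]
By Fubini's theorem,
\[
\int_h^r\mu(s)\frac{ds}s=\mu(r)\ln\frac rh-\E\Big[\ln_+\frac{|X|}h;\,|X|\le r\Big].
\]
Substituting $r=2\ell\sigma$ proves \eqref{eq:scale}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $r$ range over the interval in Proposition \ref{prop:scale}. Taking $p=1$ shows that $F(r)\le\ell$. We may therefore take $p=F(r)$, which gives
\[
(1-3/\ell)F\le\mu D,\qquad D=\ln(6\ell^4/F)>0 .
\]
As a function of $\ln r$, the function $D$ is absolutely continuous with derivative $-\mu/F$. Hence $D^2$ has derivative at most $-2(1-3/\ell)$. Since $F\ge\delta(1-\delta)/(12T)$, we also have $D\le\ell+O(\ln\ell)$. It follows that
\[
\ln\frac{\min(he^{\ell^2},c_0)}{4\ell h}\le\frac{\ell^2}2+O(\ell\ln\ell).
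\]
This also holds if the interval is empty. For large $T$ it forces the minimum to equal $c_0$. Substituting $h=C_0T^2\eps$ finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:absorb}}\label{app:absorb}
We use the standard Gaussian conditioning fact \citep{bm,bolthausen}. Suppose that adaptive products $\A\vv$ and $\A^\top\y$ have been requested, with the vectors $\vv$ spanning $V$ and the vectors $\y$ spanning $V'$. Given the transcript,
\begin{equation}\label{eq:cond}
(\I-\Pb_{V'})\A(\I-\Pb_V)\ \overset{d}{=}\ (\I-\Pb_{V'})\G(\I-\Pb_V),
\end{equation}
where $\G$ is an independent standard Gaussian matrix. In particular, $\A$ can be coupled with a standard Gaussian $\G$, independent of the transcript, such that $\rank(\A-\G)\le\dim V+\dim V'$. We count $\bb=\A\xb$ as one product.

\begin{proof}
The set $B$ is determined by the transcript, so $\G_B$ is standard Gaussian. Each diagonal entry of $(\G_B^\top\G_B)^{-1}$ is the reciprocal of a chi-square variable with $m-|B|+1$ degrees of freedom. By a union bound, w.h.p.\ all these entries are at most $2/(\vartheta m)$.

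Thus, w.h.p., $\|\A_B\|\le2\sqrt n$ and $\A_B$ differs by bounded rank from some matrix $\G_B$ with this diagonal bound. This is a property of $\A_B$ alone. We condition on $(\A_B,\dd)$ and fix such a $\G_B$; the vector $\g$ remains standard Gaussian.

Let $\lambda=\gamma\vartheta^2m$ and
\[
\Hb=(\A_B^\top\A_B+\lambda\I)^{-1}\A_B^\top,\qquad\Rb=\I-\A_B\Hb=\lambda(\A_B\A_B^\top+\lambda\I)^{-1}.
\]
Define $\Hb_0,\Rb_0$ in the same way from $\G_B$. Then $\|\Hb\|,\|\Hb_0\|\le1/(2\sqrt\lambda)$ and $\mathbf0\preceq\Rb,\Rb_0\preceq\I$. The differences $\Hb-\Hb_0$ and $\Rb-\Rb_0$ have bounded rank.

Set $\ee=\Rb\g$. The variable $\dd^\top\ee$ is centered with variance at most $1$. Moreover,
\[
\tr\Rb_0\le m-|B|+\lambda\tr(\G_B^\top\G_B)^{-1}\le(1+2\gamma)\vartheta m+1 .
\]
Since $\|\ee\|^2\le\g^\top\Rb\g=\tr\Rb_0+O_P(\sqrt m)$, the bound on $\ee$ follows.

The covariance of $\Hb_0\g$ is at most $(\G_B^\top\G_B)^{-1}$. For standard normal $G$ and $t\ge0$, we have $\E(|G|-t)_+^2\le e^{-t^2/2}$. The expected squared distance from $\Hb_0\g$ to the clipping box is therefore at most $(2/\vartheta)e^{-K(\vartheta)^2/4}=2\vartheta^8$. The distance is Lipschitz in $\g$ with constant $\|\Hb_0\|\to0$, so w.h.p.\ it is at most $2\vartheta^4$.

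The vectors $\Hb_0\g$, $\Hb\g$ and $\Hb\w$ differ by $o_P(1)$. The Chebyshev error is at most $\vartheta^3\|\Hb\w\|\le\vartheta^{3/2}$ w.h.p. Clipping is nonexpansive, so $\|\uu-\Hb\g\|\le2\vartheta^{3/2}$ w.h.p. Hence
\[
\ee'=\w-\g+\A_B(\Hb\g-\uu)
\]
has norm at most $C\vartheta^{3/2}\sqrt m\le\vartheta\sqrt m$.
\end{proof}

\section{Proof of Proposition \ref{prop:push}}\label{app:push}
Let $\delta'=\delta/(1-\beta)$ and $\nu=\beta\E\bar X^2/\delta$. The vector $\bb/\sqrt m-\bar\A\xb_R$ is Gaussian noise independent of $\bar\A$, with variance tending to $\nu$.

State evolution \citep[Lemma 1]{bm} gives the following description of \eqref{eq:amp}. For fixed $t$, the empirical law of the coordinates of $(\xb_R,\hh^{(1)},\dots,\hh^{(t)})$ converges, together with its second moments, to the law of $(\bar X,H_1,\dots,H_t)$. The $H_s$ are centered, jointly Gaussian and independent of $\bar X$. With $X_0=\kappa_0\bar X$ and $X_s=(H_s+\kappa_1\bar X)_+$ for $s\ge1$,
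\begin{equation}\label{eq:se}
\E H_{s+1}H_{t+1}=\lim_{n\to\infty}\frac{(\z^{(s)})^\top\z^{(t)}}m=\nu+\frac1{\delta'}\E(X_s-\bar X)(X_t-\bar X).
\end{equation}

\begin{proof}
Let $G$ be standard normal and independent of $\bar X$. Since $\bar X>0$, for small $\beta$ there is a unique $a\in\R$ with $\Prob(G+a\bar X>0)=\delta'(1-\chi)$. Put $\varphi=(G+a\bar X)_+$ and $m_1=\E\varphi\bar X>0$. Gaussian integration by parts gives $\E\varphi^2=\delta'(1-\chi)+am_1$. The equation $\sigma^2=\nu+\E(\sigma\varphi-\bar X)^2/\delta'$ thus reads
\[
(am_1-\delta'\chi)\sigma^2-2m_1\sigma+\E\bar X^2+\delta'\nu=0 .
\]
Let $\Delta$ be a quarter of its discriminant. At $\beta=\chi=0$, we have $\Delta=m_1(m_1-a\E\bar X^2)$. This is positive because $m_1>\E(G+a\bar X)\bar X$.

By continuity, we can fix $\beta>0$ such that, for all small $\chi$, the root
\[
\sigma=\frac{\E\bar X^2+\delta'\nu}{m_1+\sqrt\Delta}
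\]
lies in $[c,C]$, and $|a|\le C$. Set $\kappa_1=\sigma a$, and choose $\kappa_0$ with $(\kappa_0-1)^2\E\bar X^2=\E(\sigma\varphi-\bar X)^2$. By \eqref{eq:se}, every $H_t$ has variance $\sigma^2$, and $X_t$ has the law of $\sigma\varphi$ for $t\ge1$. This law has a density between $c$ and $C$ on $(0,1]$. The support estimate and \eqref{eq:density} follow.

For centered jointly Gaussian $H,H'$ of equal variance and Lipschitz $f$,
\[
\E(f(H)-f(H'))^2\le\E f'(H)^2\ \E(H-H')^2 .
\]
Indeed, expand $f$ in Hermite polynomials and use $1-\varrho^k\le k(1-\varrho)$ for $|\varrho|\le1$. Apply this conditionally on $\bar X$. By \eqref{eq:se}, the quantities $D_t=\E(H_{t+1}-H_t)^2$ satisfy $D_t\le(1-\chi)D_{t-1}$ for $t\ge2$. Hence $D_t\le\chi^2$ for some $t=O(M/\chi)$. Finally,
\[
\frac{\bb-\A\x^{(t)}}{\sqrt m}=\z^{(t)}-\z^{(t-1)}+(\chi+o_P(1))\z^{(t-1)},
\]
so $\rho(\x^{(t)})\le\sqrt{D_t}+\chi\sigma+o_P(1)$.
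\end{proof}

\section{Proof of Proposition \ref{prop:round}}\label{app:round}
\begin{proof}
The following facts hold w.h.p.\ before the rounding, by Proposition \ref{prop:push}. The sets $B$ and $Z$ are disjoint. The entries in $B$ are at least $c\vartheta_0$. The entries in $Z$ are at most $C\theta_0$, and half of them are at least $c\theta_0$. Consequently,
\[
\|\vv\|^2\le C\theta_0^3m=CM^{-6/5}\vartheta_0^3m,\qquad\|\vv\|_\infty/\|\vv\|=o_P(1).
\]

Condition on the transcript of the primal push and on $\A_B$, regarding the columns in $B$ as additional products. In \eqref{eq:cond}, $V'$ has bounded dimension, and $V$ is the orthogonal sum of $\R^B$ and a space of bounded dimension. Write
\[
\A\vv=\A\Pb_V\vv+\Pb_{V'}\A(\I-\Pb_V)\vv+(\I-\Pb_{V'})\A(\I-\Pb_V)\vv .
\]
Averaging over the signs shows that $\|\Pb_V\vv\|=O_P(\|\vv\|_\infty)$ and that the first two terms have norm $O_P(\sqrt m\|\vv\|_\infty)$. By \eqref{eq:cond}, the third term equals $\|(\I-\Pb_V)\vv\|(\I-\Pb_{V'})\g$, with $\g$ standard Gaussian and independent of $\A_B$. Thus $\A\vv/\|\vv\|$ is within $o_P(\sqrt m)$ of $\g$.

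Proposition \ref{prop:absorb} now bounds the new residual:
\[
\rho(\x)\le C\chi+C\|\vv\|\sqrt{\vartheta_0/m}\le CM^{-3/5}\vartheta_0^2 .
\]
Each entry in $B$ changes by at most $\|\vv\|K(\vartheta_0)/\sqrt{\vartheta_0m}\le CM^{-1/10}\vartheta_0$, so it keeps at least half of its value. The number of entries set to zero is $(\theta_0-\chi)m+o_P(m)$.
\end{proof}

\section{Proof of Proposition \ref{prop:step}}\label{app:step}
\begin{proof}
We omit the subscript $j$. Let $\mathcal F$ be generated by $\xb$, $\bb$, the rounding signs and the columns outside $U$. The algorithm has so far used $\A_U$ only through $\A_U\xb_U$, which is $\mathcal F$-measurable. Hence $\x,\dd,\A_B$ and $\ab$ are $\mathcal F$-measurable. Given $\mathcal F$, the rows of $\tilde\A$ are independent centered Gaussian vectors with covariance $\I-\xb_U\xb_U^\top/\|\xb_U\|^2$. Since $|U|\ge|P|/2$, \eqref{eq:sv} gives $\|\ab\|\le C$.

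\emph{The selected columns.} Let $\tau^2=N\gamma\vartheta/(\xi\theta)$. By \eqref{eq:N},
\[
k=\lceil\gamma\vartheta m/\tau^2\rceil,\qquad M\le\ln(1/\theta)\le\tau^2\le2(1-\gamma)\ln(1/\theta).
\]
The vector $\tilde\A^\top\dd$ differs from a standard Gaussian vector by $o_P(1)$ in the maximum norm. The selected fraction $k/|U'|$ tends to a number $p$ with $|\ln(p/\theta)|=O(\ln M)$. For large $M$,
\[
\Prob(G>\tau)\ge c\,\theta^{1-\gamma}/\tau>p .
\]
Also, the mean of the upper $p$-tail of $G$ is at most $\sqrt{2\ln(1/p)}<2\tau$. By the law of large numbers, w.h.p.\ $k\tau\le\dd^\top\w\le2k\tau$.

The step length $\eta=\gamma\|\rr\|/\dd^\top\w$ therefore satisfies
\begin{equation}\label{eq:eta}
\eta\ge\frac{\tau\rho}{3\vartheta},\qquad\eta k\le\frac{\gamma\|\rr\|}{\tau},\qquad\eta\sqrt k\le\|\rr\|\sqrt{\frac{\gamma}{\vartheta m}} .
\end{equation}
The first bound gives (ii). Since $0<k'\le k$, the third bound and the clipping rule give (iii).

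\emph{The residual.} Given $\mathcal F$, the matrix $(\I-\dd\dd^\top)\tilde\A$ is independent of $\tilde\A^\top\dd$, and hence of $S$. Thus
\[
(\I-\dd\dd^\top)\w/\sqrt{k'}=(\I-\dd\dd^\top)\g
\]
for a standard Gaussian $\g$ independent of $\mathcal F$. Proposition \ref{prop:absorb} applies. As $\A\one_S=\w+(\xb^\top\one_S)\ab$, the new residual is
\[
\big[(1-\gamma)\rr-\eta\sqrt{k'}\,\ee\big]-\eta\sqrt{k'}\,\ee'-\eta(\xb^\top\one_S)\ab .
\]
By \eqref{eq:eta}, the bracket has squared norm at most
\[
\big((1-\gamma)^2+\gamma(1+3\gamma)+o_P(1)\big)\|\rr\|^2=\big(1-\gamma+4\gamma^2+o_P(1)\big)\|\rr\|^2 .
\]
The other two terms have norms at most $\sqrt{\gamma\vartheta}\|\rr\|$ and $C\gamma\|\rr\|/\tau$. Both are $O(\gamma^2\|\rr\|)$, which proves (i).
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
The number of steps does not depend on $n$. We may thus assume that the conclusions of Propositions \ref{prop:push}--\ref{prop:step} hold throughout the run.

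\emph{Decay per epoch.} Let $\rho_j$ be the value of $\rho(\x)$ at the start of epoch $j$, and put $s_j=\rho_j/\vartheta_j$. By Proposition \ref{prop:step}(i) and \eqref{eq:N},
\begin{equation}\label{eq:epoch}
\ln\frac{\rho_0}{\rho_1}\ge\tfrac12M^{1/10},\qquad
\ln\frac{\rho_j}{\rho_{j+1}}\ge(1-C\gamma)\,\xi\ln\frac1{\theta_j}\quad(j\ge1).
\end{equation}
Since $\vartheta_j/\vartheta_{j+1}\le M$, we get $s_{j+1}\le M^{-3}s_j$. Proposition \ref{prop:round} gives $s_0\le CM^{-3/5}\vartheta_0$, so $s_j\le M^{-3j}\vartheta_0$.

Sum Proposition \ref{prop:step}(iii) over an epoch, using the geometric decay of the residual. An entry in $B$ changes during epoch $j$ by at most
\begin{equation}\label{eq:move}
C\gamma^{-1/2}K(\vartheta_j)\,s_j\le Ms_j .
\end{equation}

\emph{Nonnegativity.} For $j=0$, the left side of \eqref{eq:move} is at most $CM^{1/20+1/2-3/5}\vartheta_0=CM^{-1/20}\vartheta_0$. The entries in $B$ therefore remain at least $c\vartheta_0$ during epoch $0$.

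For $j\ge1$, call an entry \emph{safe} if it is at least $2Ms_j$ at the start of epoch $j$. The entries adjusted in epoch $0$ are safe at epoch $1$. By \eqref{eq:move}, a safe entry stays at least $Ms_j$ during epoch $j$, so it is positive throughout and safe again at epoch $j+1$.

We prove by induction on $j\ge1$ that all entries in $B$ are safe. Assume this for the earlier epochs. Then no entry has left the support since the rounding, and at the start of epoch $j$,
\begin{equation}\label{eq:supp}
|\supp\x|=\Big(1-\theta_0+\sum_{i<j}\xi\theta_i\Big)m+o_P(m)=(1-\theta_j)m+o_P(m).
\end{equation}
A positive entry that is not safe has never belonged to $B$. We count such entries according to their origin.
\begin{itemize}
\item An unsafe positive entry in $R$ was positive and below $2M^{1-3j}\vartheta_0$ after the primal push. By \eqref{eq:density}, there are at most $CM^{1-3j}\vartheta_0m\le\xi\theta_jm$ of these.
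\item A variable that entered in epoch $i\le j-2$ received a value of at least $\rho_{i+1}/\vartheta_i\ge s_{i+1}/M\ge M^2s_j$, by Proposition \ref{prop:step}(ii). It is safe.
\item At most $\xi\theta_{j-1}m+N_{j-1}$ variables entered in epoch $j-1$.
\end{itemize}
Since $\theta_j+\xi\theta_j+\xi\theta_{j-1}<\vartheta_j$, w.h.p.\ at least $(1-\vartheta_j)m$ entries are safe. The set $B$ consists of the largest entries, which completes the induction. Hence $\x\ge\mathbf0$ throughout. By \eqref{eq:supp}, the support never exceeds $(1-\theta_J)m+o_P(m)$, which is less than $m$ w.h.p.

\emph{Accuracy.} If the algorithm stops early, the residual is zero. Otherwise, use $\ln(1/\theta_j)\ge j\xi$ in \eqref{eq:epoch}. For large $M$,
\[
\ln\frac{\rho_0}{\rho_J}\ge(1-C\gamma)\,\xi^2\,\frac{J(J-1)}2\ge L .
\]
Therefore $\|\A\x-\bb\|\le\eps\rho_0m\le\eps\|\bb\|$, by \eqref{eq:sv}.

\emph{Cost.} The primal push takes $O(Me^{3M})$ products. The rounding and each of the at most $M^4$ steps take $M^{O(1)}/\theta_J$ products. The total is at most $e^{O(M)}/\theta_J$. Finally,
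\[
\ln(1/\theta_J)=M-J\ln(1-\xi)=(1+\zeta/2)\sqrt{2L}+O(M),
\]
and $M=o(\sqrt L)$. For small $\eps$, the total is at most $\exp((1+\zeta)\sqrt{2L})$.
\end{proof}

\end{document}
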